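# A short proof of the SyPI conditions for causal feature selection in time series with latent common causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mastakouri, Schölkopf and Janzing gave two conditional independence conditions that are sufficient for an observed time series to cause a target series, and necessary when the cause is direct and unconfounded and the graph obeys certain constraints. We give a short, self-contained proof of both directions. Sufficiency, for single and multiple lags at once, follows by shifting one directed path into the remote past. Necessity follows from two closure properties that are checked one arrow at a time. The original assumption on latent series can be read in several ways, and we show that the proof covers every reading under which the necessity theorem is true.

## 1 INTRODUCTION

Causal feature selection asks which of several observed time series influence a given target. The difficulty is that dependence can also come from unobserved common causes and from the past of each series.

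The causal interpretation of Granger's (1969) criterion requires that there be no hidden common causes. Methods based on the FCI algorithm allow them, but search over many conditioning sets (Entner and Hoyer, 2010; Malinsky and Spirtes, 2018). Mastakouri, Schölkopf and Janzing (2020), cited below as MSJ, showed that two tests per candidate are enough. Their Theorems 1a and 1b (sufficiency) and Theorem 2 (necessity) underlie the SyPI algorithm, and are proved by classifying the paths that could spoil the tests. Mastakouri and Schölkopf (2020) relaxed one assumption by adapting that argument. Fesanghary and Gopal (2025) extended the algorithm and refer to MSJ for the proof. We know of no independent proof. Section 4 compares the arguments and credits the ideas we borrow.

Here we prove the three theorems without classifying paths and without using any result of MSJ. Two points about the hypotheses need attention. First, Theorems 1a and 1b of MSJ list only A1–A5, but their argument also invokes the standing assumption A7. The theorems are false without it, so we list it. Second, their assumption A9 uses the undefined phrase "connected with an observed collider". We take "connected" to mean joined by a path. Section 3 shows that nothing is lost: any reading of A9 either supplies what our proof uses or makes Theorem 2 false.

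## 2 THEORY AND METHODS

The observed series are the target $Y$ and the candidates $X^1,\dots,X^d$. There are also latent series $U^1,\dots,U^m$. Time runs over $\mathbb Z$, and $P,Q,R$ denote series of any kind.

**Terminology-Notation:**

- **T1.** The *full time graph* has the variables $Q_s$ as nodes. The *summary graph* has the series as nodes, with an arrow $P\to Q$, $P\ne Q$, whenever some arrow $P_p\to Q_q$ exists.
- **T2.** We write $\to$ for one arrow and $\dashrightarrow$ for a directed path. An influence is *direct* if it runs along a directed path with no observed interior node. Walks may repeat nodes and paths may not. An occurrence of a node on a walk is a *collider* if two consecutive arrows point into it. Thus a collider-free path has the form $\leftarrow\cdots\leftarrow\bullet\to\cdots\to$, where either branch may be empty.
- **T3.** The influence of $X^i$ on $Y$ is *sg-unconfounded* if the summary graph has no path $X^i\dashleftarrow Q\dashrightarrow Y$ with $Q\notin\{X^i,Y\}$.
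- **T4.** An integer $v$ is a *lag* of $Q\neq Y$ if some collider-free path joins $Q_s$ to $Y_{s+v}$, uses no arrow of the form $R_r\to R_{r+1}$, and has no interior node in $Q$ or $Y$. The graph is *single-lag* if no candidate has two lags.
- **T5.** A path is *plain* if it is collider-free and contains at most one node of each series.
- **T6.** A walk is *open given* a set $C$ if its colliders lie in $C$ and all its other node occurrences, including the endpoints, lie outside $C$.

We use the standard fact that two nodes outside $C$ are d-connected given $C$ exactly when an open walk joins them (cf. Shachter, 1998). Its proof works in any DAG, finite or not. Given a d-connecting path, insert at each collider a detour down to $C$ and back. Conversely, take a shortest walk whose non-colliders are outside $C$ and whose colliders are in $C$ or are ancestors of $C$. Deleting the part between two occurrences of a node preserves these properties, so this walk is a path.

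**Assumptions** (numbered as in MSJ):

- **A1, A2.** The distribution is Markov and faithful to the full time graph. So conditional dependence is equivalent to the existence of an open walk.
- **A3.** No arrow points backward in time.
- **A4.** Every time shift of an arrow is an arrow.
- **A5.** The full time graph has no directed cycle.
- **A6.** No arrow leaves $Y$ in the summary graph.
- **A7.** Every observed series $Q$ has *memory*, that is, the arrows $Q_{s-1}\to Q_s$.
- **A8.** No arrow within a series spans more than one time step.
- **A9.** A latent series has no memory and only one lag if, in the summary graph, it influences $Y$ directly or is connected with an observed collider.

In A9, an observed collider is an observed series that two other series influence directly. We need A9 only when the connection is a directed path to that collider.

Fix $i$ and $t$. Let $w_j=w_{X^j}$ be the minimum lag of $X^j$, and put $w_Y=0$ and $T=t+w_i$. The conditioning sets are
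$$
\mathbf S^i=\{X^j_{T-w_j-1}: j\ne i\},\qquad Z=\mathbf S^i\cup\{Y_{T-1}\},\qquad W=Z\cup\{X^i_t\},
$$
where candidates with no lag are omitted. Note that $W$ contains at most one node of each series. The two conditions are
$$
X^i_t\not\perp\!\!\!\perp Y_T\mid Z, \tag{1}
$$
$$
X^i_{t-1}\perp\!\!\!\perp Y_T\mid W. \tag{2}
$$

If a plain path ending at $Y_T$ contains $X^j_s$, its part from $X^j_s$ onward shows that $T-s$ is a lag of $X^j$. Hence, in a single-lag graph,
$$
\text{every observed node on a plain path ending at } Y_T \text{ has the form } Q_{T-w_Q}. \tag{3}
$$
In particular, such a path avoids $Z$.

**Intuition for the proofs.** Conditioning on one node per series does not obstruct the remote past. So if $X^i_t$ reaches a conditioned collider, then $X^i_{t-1}$ reaches it too, by going back in time. This gives sufficiency. For necessity, (3) places $Z$ exactly one step before the plain paths to $Y_T$. An open walk from $Y_T$ is stopped when it tries to step back from these paths, and it cannot turn around once it moves forward.

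**Theorem 1a** (Sufficiency, single lags). *Assume A1–A5 and A7, and let the graph be single-lag. If (1) and (2) hold, then $X^i_t\dashrightarrow Y_T$ and this influence is sg-unconfounded.*

*Proof.* Both conclusions come from one consequence of (2), which needs no assumption on lags.

*Claim. A walk from $X^i_t$ to $Y_T$ that is open given $Z$ and does not return to $X^i_t$ is a directed path $X^i_t\dashrightarrow Y_T$.*

Suppose such a walk is not directed in this way. We turn it into a walk from $X^i_{t-1}$ to $Y_T$ that is open given $W$, contradicting (2).

If its first arrow points into $X^i_t$, prepend $X^i_{t-1}\to X^i_t$. Otherwise it begins with a directed path $X^i_t\dashrightarrow Q_s$ to its first collider $Q_s\in Z$. Replace this beginning by
$$
X^i_{t-1}\leftarrow\cdots\leftarrow X^i_{t-N}\dashrightarrow Q_{s-N}\to\cdots\to Q_s .
$$
The middle piece is the old beginning, shifted back so far that it misses the finite set $W$. The outer pieces exist by A7. They meet $W$ only in $Q_s$, since $X^i_t$ and $Q_s$ are the only nodes of $W$ in their series. The new beginning has no collider and still points into $Q_s$, so the whole walk is open given $W$. This proves the claim.

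By (1), some walk from $X^i_t$ to $Y_T$ is open given $Z$. Applying the claim to its part from the last visit to $X^i_t$ onward gives $X^i_t\dashrightarrow Y_T$.

Now suppose the summary graph has a path $X^i\dashleftarrow Q\dashrightarrow Y$. By A4 it lifts, arrow by arrow from $Y_T$, to a plain path in the full time graph. By (3) the lift starts at $X^i_t$ and avoids $Z$. It is therefore open given $Z$ but not directed, contrary to the claim. ∎

**Theorem 1b** (Sufficiency, multiple lags). *Assume A1–A5 and A7. If (1) and (2) hold, then $X^i_t\dashrightarrow Y_T$.*

*Proof.* Only the last paragraph of the preceding proof used single lags. ∎

**Remark 1.** The proof of Theorem 1b works for arbitrary integers $w_j$, whether or not they are lags.

**Theorem 2** (Necessity, single lags). *Assume A1–A9, and let the graph be single-lag. If $X^i_t$ is a direct, sg-unconfounded cause of $Y_T$, then (1) and (2) hold.*

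*Proof.* The direct path from $X^i_t$ to $Y_T$ has no observed interior node. It is therefore open given $Z$, and (1) holds.

Call a plain path a *route* if it ends at $Y_T$ and avoids the series $X^i$. A route is *directed* if all its arrows point towards $Y_T$. The one-node path $Y_T$ is a directed route. All we need from A9 is the following:
$$
\begin{gathered}
\text{if a directed route starts in } R, \text{ then } R \text{ is observed or has no memory,}\\
\text{and all routes that start in } R \text{ start at the same node.}
\end{gathered} \tag{4}
$$
For observed $R$ this follows from (3). If $R$ is latent and does not influence $Y$ directly, then the last candidate on the route and $X^i$ both influence $Y$ directly, so $R$ is connected with the observed collider $Y$. In either case A9 applies to $R$ and gives (4).

Define
$$
\begin{aligned}
A&=\{R_r:\text{ a directed route starts at } R_r\},\\
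D&=\{R_s:\text{ a route starts at } R_r \text{ for some } r\le s\}.
\end{aligned}
$$
Then $Y_T\in A\subseteq D$. The set $D$ contains no node of $X^i$ and, by (3), no node of $Z$.

*(a) Every parent of a node of $A$ lies in $A\cup W$.*

Let $\rho$ be a directed route from $R_r$, and let $P_p\to R_r$.

- If $\rho$ misses the series $P$, adding this arrow gives a directed plain path. So either $P_p\in A$, or $P=X^i$ and $P_p=X^i_t$ by (3).
- If $P=R$, then $p=r-1$ by A8. So $R$ is observed by (4), and $P_p\in Z$ by (3).
- Otherwise $\rho$ contains a node $P_q$. Shifting the arrow and then following $\rho$ gives a route $R_{r+q-p}\leftarrow P_q\dashrightarrow Y_T$. So $p=q$ by (4), and $P_p\in A$.

*(b) Every child of a node of $D$ lies in $D$.*

By A4 and the definition of $D$, it suffices to treat an arrow $R_r\to P_p$ such that a route $\rho$ starts at $R_r$.

- If $\rho$ misses the series $P$, adding this arrow gives a plain path. If $P$ were $X^i$, its image in the summary graph would be $X^i\dashleftarrow Q\dashrightarrow Y$ or $X^i\dashleftarrow Y$, contrary to sg-unconfoundedness or A6. So it is a route, and $P_p\in D$.
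- If $\rho$ contains a node $P_q$, then $P_q$ starts a route, and we need only $q\le p$. For $q\le r$ this follows from A3. For $q>r$, A3 puts $P_q$ on the branch of $\rho$ that points towards $Y_T$. Then $R_{r+q-p}\to P_q\dashrightarrow Y_T$ is a directed route, and $q=p$ by (4).

Now follow any walk from $Y_T$ that is open given $W$. While it moves against the arrows, the nodes it enters are non-colliders and so lie outside $W$. By (a) it stays in $A$. Once it moves along an arrow, it is in $D$ by (b). As $D$ misses $W$, it cannot form a collider there, so it keeps following arrows and stays in $D$. It therefore never reaches $X^i_{t-1}$, and (2) holds. ∎

**Remark 2.** A6 was used only to exclude a directed path from $Y$ to $X^i$. The proof thus also covers the extension of Mastakouri and Schölkopf (2020), where $Y$ may have descendants that are not candidates.

## 3 EXAMPLES

The proofs above are complete. This section justifies the two points about the hypotheses made in the introduction.

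### 3.1 Memory of the observed series

Let the only arrows be $X^1_s\leftarrow U_s\to Y_s$ and $Y_{s-1}\to Y_s$, for all $s$. Then $w_1=0$ and $Z=\{Y_{t-1}\}$. The path through $U_t$ gives (1). Every walk from $X^1_{t-1}$ to $Y_t$ uses the arrow $Y_{t-1}\to Y_t$ and is blocked there, which gives (2). Yet $X^1$ does not cause $Y$. So A7 cannot be omitted from Theorems 1a and 1b.

### 3.2 Memory of the latent series

We applied A9 only to latent series in which a directed route starts. None of these can be exempted.

**Proposition 1.** *Keep the hypotheses of Theorem 2 except A9. If a directed route starts in a latent series $U$ with memory, then (2) fails.*

*Proof.* Let $\rho$ be the route and $U_r$ its first node. Consider the walk
$$
X^i_{t-1}\dashrightarrow Y_{T-1}\leftarrow\cdots\leftarrow Y_{T-N}\dashleftarrow U_{r-N}\to\cdots\to U_r\dashrightarrow Y_T .
$$
The first dashed piece is the direct path shifted back one step, so its interior is latent. The second is $\rho$ shifted back $N\ge2$ steps, with $N$ so large that it misses $W$. The third is $\rho$, which misses $W$ by (3). The only collider is $Y_{T-1}$, and it is also the only node of the walk in $W$. So the walk is open given $W$. ∎

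However it is read, A9 selects certain latent series from the summary graph and restricts those. Suppose that, under some reading, a graph satisfies the hypotheses of Theorem 2 and a directed route starts in an unselected latent series $U$. Give $U$ memory. This changes neither the summary graph nor any lag, so the graphical hypotheses still hold. But the d-separation asserted by (2) fails, by Proposition 1.

Hence every reading under which Theorem 2 is a true statement about d-separation implies (4), and our proof applies to it. One reading that fails is "adjacent to an observed collider", since it exempts $U$ in the summary graph $U\to X^2\to Y\leftarrow X^1$ with $i=1$.

## 4 DISCUSSION

**The conditioning set.** The conclusions use different features of $Z$. To infer causation, it matters only that $Z$ has at most one node in each observed series and none in $X^i$. The exact times of these nodes enter only through (3), which is needed for sg-unconfoundedness and for necessity.

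**Non-linear systems and multiple lags.** The proofs are purely graphical. They allow non-linear mechanisms and instantaneous effects, and they do not assume an acyclic summary graph. We do not treat the lemmas of MSJ on estimating lags. By Remark 1, however, wrongly chosen lags cannot make a non-cause pass both tests at the population level.

**Comparison with related work.** For Theorem 1a, MSJ sort confounding paths by how they meet the conditioning set and the arrow $X^i_{t-1}\to X^i_t$, and they prove Theorem 1b separately. Here one claim gives both theorems. For Theorem 2 they examine five types of path, according to the presence and position of a collider, and subdivide further by which nodes are hidden. Here (a) and (b) each concern a single arrow, and together they show that an open walk from $Y_T$ has no collider at all.

Several ingredients are not ours. Prepending a known parent to create a collider, the first case of our claim, is the idea behind MSJ and Mastakouri et al. (2019). Closely related rules are due to Claassen and Heskes (2011) and Entner et al. (2013). In a general DAG that idea leaves open that $X^i_t$ is merely an ancestor of the conditioning set, and the shift into the past removes this possibility. Gerhardus et al. (2023, Section 4.1) combine stationarity with lag-one memory in a similar spirit, to find common ancestors in the full time graph. Checking d-separation by following the local moves of a walk is the Bayes-ball method of Shachter (1998). What we add is the second case of the claim, the sets $A$ and $D$ with their closure properties, and Proposition 1.

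**Conclusion.** The SyPI conditions are sufficient because any open walk from $X^i_t$ other than a causal path can be rerouted to start at $X^i_{t-1}$. They are necessary because the open walks from the target are confined to an explicit set that excludes $X^i_{t-1}$.

## References

T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011. arXiv:1202.3711.

D. Entner and P. O. Hoyer. On causal discovery from time series data using FCI. *Probabilistic Graphical Models*, 121–128, 2010.

D. Entner, P. O. Hoyer and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, PMLR 31:256–264, 2013.

M. Fesanghary and A. Gopal. Efficient causal discovery for autoregressive time series. arXiv:2507.07898, 2025.

A. Gerhardus, J. Wahl, S. Faltenbacher, U. Ninad and J. Runge. Projecting infinite time series graphs to finite marginal graphs using number theory. arXiv:2310.05526, 2023.

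C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 37:424–438, 1969.

D. Malinsky and P. Spirtes. Causal structure learning from multivariate time series in settings with unmeasured confounding. PMLR 92:23–47, 2018.

A. A. Mastakouri and B. Schölkopf. Causal analysis of Covid-19 spread in Germany. arXiv:2007.11896, 2020.

A. A. Mastakouri, B. Schölkopf and D. Janzing. Selecting causal brain features with a single conditional independence test per feature. *NeurIPS*, 2019.

A. A. Mastakouri, B. Schölkopf and D. Janzing (MSJ). Necessary and sufficient conditions for causal feature selection in time series with latent common causes. arXiv:2005.08543, 2020. Published in *ICML*, PMLR 139:7502–7511, 2021. Our references are to the arXiv version.

R. D. Shachter. Bayes-Ball: the rational pastime (for determining irrelevance and requisite information in belief networks and influence diagrams). *UAI*, 1998. arXiv:1301.7412.
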